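\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Amplification by Backward Induction]{A Short Proof of Privacy Amplification by Iteration under a Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the main theorem of \citet{BFG}, which bounds the R\'enyi divergence between two runs of a projected noisy iteration whose maps have moduli of continuity $\sqrt{c_t\delta^2+h_t}$. The theorem is obtained in full, with the same constants. We regard the law of the last iterate as a function of the current state, and show by backward induction that its divergence at two states is at most an affine function of their squared distance. The only tools are the composition rule and the divergence between two Gaussians. No shifted divergence, Wasserstein distance, auxiliary trajectory or optimization problem is needed. Separately, we recover the optimal shifts of the original analysis by completing a square.
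\end{abstract}

\maketitle

\begin{small}
\noindent{\bf Keywords:} Privacy Amplification by Iteration, R\'enyi Divergence, Projected Langevin Algorithm, Backward Induction
\end{small}

\section{Introduction}

The projected Langevin algorithm in sampling \citep{BEL} and noisy gradient descent in private optimization are both instances of the \emph{projected noisy iteration}
\begin{equation}\label{PNI}\tag{PNI}
X_{t+1}=\Pi_{\X}\left[\Phi_t(X_t)+\xi_t\right],\qquad \xi_t\sim\N(0,\sigma_t^2I),
\end{equation}
where $\Pi_{\X}$ projects onto a compact convex set $\X\subseteq\R^d$ and $\Phi_t$ is a gradient step. In both fields one needs to know how quickly $X_T$ forgets $X_0$. For nonexpansive maps the answer is given by \emph{Privacy Amplification by Iteration} (PABI), due to \citet{FMTT}. From it \citet{AT22,AT23} derived sharp privacy and mixing time bounds for smooth convex potentials.

Without smoothness or convexity, a gradient step may expand distances and may even be discontinuous. \citet{BFG} showed that PABI extends to all maps satisfying
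\begin{equation}\label{eq:modulus}
\norm{\Phi_t(x)-\Phi_t(y)}^2\le c_t\norm{x-y}^2+h_t\qquad(x,y\in\X).
\end{equation}
This condition covers convex Lipschitz, convex weakly smooth, and smooth strongly dissipative potentials. Their main theorem is a closed-form R\'enyi divergence bound under \eqref{eq:modulus}, on which their mixing time and privacy analyses are built. The purpose of this note is to prove that theorem more simply.

\subsection{Our Results}

\textit{The divergence bound by backward induction.} For a horizon $T\ge1$, define the \emph{effective variances}
\begin{equation}\label{eq:v}
v_{T-1}=\sigma_{T-1}^2,\qquad v_t=\sigma_t^2+\frac{v_{t+1}}{c_{t+1}}\quad(t=T-2,\dots,0).
\end{equation}
In this notation, Theorem 3.4 of \citet{BFG} reads as follows.\footnote{Statements of that paper are numbered as in its arXiv version.}

\begin{theorem}[Short form of Theorem~\ref{thm:main}]
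If $\X$ has diameter $D$ and \eqref{eq:modulus} holds, then any two runs of \eqref{PNI} started in $\X$ satisfy, for every $\alpha\in[1,\infty)$,
\begin{equation}\label{eq:short}
R_\alpha(X_T\|X_T')\le\frac{\alpha}{2}\left(\frac{c_0D^2}{v_0}+\sum_{t=0}^{T-1}\frac{h_t}{v_t}\right).
\end{equation}
\end{theorem}

The idea is to assemble the iteration starting from its last step. Suppose that the part assembled so far, run on inputs $x$ and $y$, has outputs at divergence at most $\frac\alpha2(\norm{x-y}^2/v+b)$. Placing one more operation in front of it preserves the form of this bound:
\[
\begin{array}{ll}
\text{a map satisfying \eqref{eq:modulus}:}&(v,b)\longmapsto(v/c,\ b+h/v),\\[2pt]
\text{Gaussian noise of variance }\sigma^2\text{:}&(v,b)\longmapsto(v+\sigma^2,\ b).
\end{array}
\]
The first rule is a substitution. The second is one application of the composition rule (Lemma~\ref{lem:noise}). Alternating them gives \eqref{eq:short}.

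\medskip
\textit{Optimal shifts.} \citet[Lemma 3.5]{BFG} also prove that no choice of shifts in their analysis improves on \eqref{eq:short}, and that the best choice is unique. Our proof does not use this fact. We show in Proposition~\ref{prop:shifts} that it follows from \eqref{eq:v} by a sum-of-squares identity.

\subsection{Related Work}

The proof of \citet{BFG} is the only earlier one we know of that covers the full statement. Following \citet{FMTT}, it runs forward in time and tracks a shifted R\'enyi divergence, which is an infimum over an $\infty$-Wasserstein ball. Their Lemmas 2.5 and 3.1--3.3 give one bound for each feasible schedule of $T$ shifts. The best schedule is then found from the stationarity equations of a nonconvex problem and a compactness argument, and its cost is evaluated. Even if optimality is left aside, this route has to produce the schedule and sum its cost. In our proof the final formula is itself the induction hypothesis.

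Several works replace shifted divergences by couplings. \citet{BBGG} do so for Lipschitz maps. \citet[Theorem 3.2]{AC1} treat Wasserstein-Lipschitz kernels by a discrete version of the coupling of \citet{ATW}: they construct an interpolating process, bound its distance to one run and its divergence from the other, and optimize its parameters. This method was extended to trade-off functions by \citet{BSA} and to kernels with additive errors by \citet{AC3}. Most recently, \citet[Theorem 1]{DA} combined an auxiliary trajectory with a comparison lemma for adaptively shifted Gaussians. Their bound holds for an arbitrary modulus and for the finer family of hockey-stick divergences. It again depends on a schedule, which they optimize for Lipschitz maps. The argument below needs neither the auxiliary process nor the schedule.

Our ingredients have clear precedents. Absorbing part of a displacement into the mean of the noise is the idea behind the shift-reduction lemma of \citet[Lemma 20]{FMTT}. The closest calculation is Example 1 of \citet{BBGG}, which uses such a translation to show that the variances of two consecutive Gaussian mechanisms add. Lemma~\ref{lem:noise} is that calculation with the second Gaussian replaced by any kernel obeying a quadratic divergence bound. For $b=0$ such bounds are the reverse transport inequalities studied by \citet{AC1}. Propagating a quadratic function backward in time is classical in control theory, and \eqref{eq:v} is a scalar Riccati recursion written for the reciprocal \citep[cf.][]{Kalman}. What we add is the observation that the two-Gaussian calculation applies to the whole remainder of the iteration, with an additive constant carrying the terms $h_t$.

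\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the setting and states the two standard facts we use. Section~\ref{sec:main} proves the theorem and specializes it to constant parameters. Section~\ref{sec:shifts} is an independent supplement on optimal shifts. Appendix~\ref{app} proves the two standard facts, so no result on PABI is assumed anywhere.

\section{Preliminaries}\label{sec:prelim}

\subsection{Projected Noisy Iterations}

Throughout, $\norm{\cdot}$ is the Euclidean norm and $\X\subseteq\R^d$ is nonempty, closed and convex, so that $\Pi_{\X}$ is nonexpansive. In \eqref{PNI}, the maps $\Phi_t:\X\to\R^d$ are Borel and each $\sigma_t$ is positive. The noises are independent of one another and of the initial point. To say that $\Phi_t$ has \emph{modulus of continuity} $\varphi_t(\delta)=\sqrt{c_t\delta^2+h_t}$ means that \eqref{eq:modulus} holds. Empty sums equal $0$ and empty products equal $1$.

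\subsection{Divergences and Kernels}

\begin{definition}[R\'enyi divergence]
For $\alpha>1$ and probability measures $\mu\ll\nu$, set
\[
R_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\int\Big(\frac{d\mu}{d\nu}\Big)^{\alpha}d\nu,
\qquad
R_1(\mu\|\nu)=\int\ln\frac{d\mu}{d\nu}\,d\mu .
\]
Both are $+\infty$ if $\mu\not\ll\nu$. A random variable in either argument stands for its law.
\end{definition}

Jensen's inequality gives $R_1\le R_\alpha$. The case $\alpha=1$ of \eqref{eq:short} therefore follows by letting $\alpha\downarrow1$, and in all proofs we fix $\alpha>1$.

A \emph{kernel} $K$ on a measurable space $W$ assigns to each $w\in W$, measurably, a probability measure $K(w)$ on $\R^d$. Its mixture under a probability measure $p$ on $W$ is written $\int K\,dp$. We abbreviate $\N(x,\sigma^2I)$ to $\gamma_{x,\sigma}$. The following facts are standard \citep{BS,Mironov} and are proved in Appendix~\ref{app}.

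\begin{proposition}[Gaussian formula and composition rule]\label{prop:basic}
For $x,y\in\R^d$ and $\sigma>0$,
\begin{equation}\label{G}\tag{G}
R_\alpha(\gamma_{x,\sigma}\|\gamma_{y,\sigma})=\frac{\alpha\norm{x-y}^2}{2\sigma^2}.
\end{equation}
For probability measures $p,q$ and kernels $A,B$ on $W$,
\begin{equation}\label{C}\tag{C}
R_\alpha\Big(\int A\,dp\,\Big\|\int B\,dq\Big)\le R_\alpha(p\|q)+\sup_{w\in W}R_\alpha\big(A(w)\|B(w)\big).
\end{equation}
\end{proposition}

\section{Privacy Amplification by Backward Induction}\label{sec:main}

We first name the property that the induction carries and show how noise acts on it.

\begin{definition}[Regular kernel]
Let $v>0$ and $b\ge0$. A kernel $K$ on $\R^d$ is \emph{$(v,b)$-regular} if
\[
R_\alpha\big(K(x)\|K(y)\big)\le\frac\alpha2\left(\frac{\norm{x-y}^2}{v}+b\right)\qquad(x,y\in\R^d).
\]
\end{definition}

Write $G_\sigma K(x)=\int K\,d\gamma_{x,\sigma}$ for the kernel that adds Gaussian noise to its input and then applies $K$.

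\begin{lemma}[Variances add]\label{lem:noise}
If $K$ is $(v,b)$-regular, then $G_\sigma K$ is $(v+\sigma^2,b)$-regular.
\end{lemma}

\begin{proof}
Put $u=(x-y)/(v+\sigma^2)$, so that $x=(y+\sigma^2u)+vu$. Then
\[
G_\sigma K(x)=\int K(w+vu)\,\gamma_{y+\sigma^2u,\,\sigma}(dw),
\qquad
G_\sigma K(y)=\int K(w)\,\gamma_{y,\sigma}(dw).
\]
By \eqref{C}, \eqref{G} and the regularity of $K$, the divergence between these two measures is at most
\[
\frac\alpha2\,\sigma^2\norm{u}^2+\frac\alpha2\left(v\norm{u}^2+b\right)
=\frac\alpha2\left(\frac{\norm{x-y}^2}{v+\sigma^2}+b\right).\qedhere
\]
\end{proof}

\subsection{The Divergence Bound}

We state the theorem in its original form.

\begin{theorem}[{\citealp[Theorem 3.4]{BFG}}]\label{thm:main}
Let $\X\subseteq\R^d$ be compact and convex with diameter $D$. Let each $\Phi_t$ have modulus of continuity $\sqrt{c_t\delta^2+h_t}$, where $c_t>0$ and $h_t\ge0$. Let $(X_t)$ and $(X_t')$ follow \eqref{PNI} from arbitrary initial laws $\mu_0$ and $\mu_0'$ on $\X$. Then, for all $T\ge1$ and $\alpha\in[1,\infty)$,
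\[
R_\alpha(X_T\|X_T')\le\frac\alpha2\left(
\frac{D^2\prod_{k=0}^{T-1}c_k}{\sum_{j=0}^{T-1}\sigma_j^2\prod_{l=j+1}^{T-1}c_l}
+\sum_{t=0}^{T-1}\frac{h_t\prod_{k=t+1}^{T-1}c_k}{\sum_{j=t}^{T-1}\sigma_j^2\prod_{l=j+1}^{T-1}c_l}\right).
\]
\end{theorem}

This is exactly \eqref{eq:short}, because unrolling \eqref{eq:v} gives
\[
v_t=\sum_{j=t}^{T-1}\frac{\sigma_j^2}{\prod_{l=t+1}^{j}c_l}
=\frac{\sum_{j=t}^{T-1}\sigma_j^2\prod_{l=j+1}^{T-1}c_l}{\prod_{k=t+1}^{T-1}c_k}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le t\le T$ and $x\in\R^d$, let $K_t(x)$ be the law at time $T$ of the iteration started at time $t$ from $\Pi_{\X}x$. Conditioning on the first noise $\xi_t$ gives
\begin{equation}\label{eq:step}
K_t(x)=(G_{\sigma_t}K_{t+1})\big(\Phi_t(\Pi_{\X}x)\big)\qquad(t<T).
\end{equation}
Put $b_t=\sum_{s=t}^{T-1}h_s/v_s$. We show, for $t=T-1,\dots,0$, that $K_t$ is $(v_t/c_t,\,b_t)$-regular.

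First, $G_{\sigma_t}K_{t+1}$ is $(v_t,b_{t+1})$-regular. For $t=T-1$ this follows from \eqref{G} and from \eqref{C} with $A=B=K_T$. For $t<T-1$ it follows from the induction hypothesis, Lemma~\ref{lem:noise} and \eqref{eq:v}. Now \eqref{eq:step}, \eqref{eq:modulus} and the nonexpansiveness of $\Pi_{\X}$ give
\[
\frac2\alpha\,R_\alpha\big(K_t(x)\|K_t(y)\big)
\le\frac{c_t\norm{x-y}^2+h_t}{v_t}+b_{t+1}
=\frac{\norm{x-y}^2}{v_t/c_t}+b_t,
\]
which completes the induction.

Finally, apply \eqref{C} on $\X\times\X$ with $p=q=\mu_0\otimes\mu_0'$, $A(x,y)=K_0(x)$ and $B(x,y)=K_0(y)$. The two mixtures are the laws of $X_T$ and $X_T'$, so
\[
R_\alpha(X_T\|X_T')\le\sup_{x,y\in\X}R_\alpha\big(K_0(x)\|K_0(y)\big)\le\frac\alpha2\left(\frac{c_0D^2}{v_0}+b_0\right).\qedhere
\]
\end{proof}

\begin{remark}
The diameter enters only in the last inequality. For deterministic initial points $x,y$, the bound therefore holds on any closed convex $\X$, with $\norm{x-y}$ in place of $D$. In that form it is an equality when $\X=\R^d$, $\Phi_t(z)=\sqrt{c_t}\,z$ and $h_t=0$, by \eqref{G}.
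\end{remark}

\subsection{Consequences of Theorem~\ref{thm:main}}

The applications in \citet{BFG} use constant parameters. The next statement contains their Corollaries 3.7 and 3.8, and hence the three divergence bounds in their Table 1.

\begin{corollary}
In Theorem~\ref{thm:main}, let $c_t=c$, $h_t=h$ and $\sigma_t=\sigma$ for all $t$, and put $S_k=1+c+\dots+c^{k-1}$. Then
\begin{align*}
R_\alpha(X_T\|X_T')&\le\frac{\alpha}{2\sigma^2}\left(\frac{c^TD^2}{S_T}+h\sum_{k=1}^{T}\frac{c^{k-1}}{S_k}\right)\\
&\le\frac{\alpha}{2\sigma^2}\left(\frac{c^TD^2}{S_T}+h\ln(eS_T)\right).
\end{align*}
\end{corollary}

\begin{proof}
Here $v_{T-k}=\sigma^2S_k/c^{k-1}$, which gives the first inequality. In the sum, the first term is $1$, and for $k\ge2$ the $k$-th term is $1-S_{k-1}/S_k\le\ln(S_k/S_{k-1})$. These logarithms add up to $\ln S_T$.
\end{proof}

\section{The Shifts Optimization Problem Revisited}\label{sec:shifts}

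This section is not needed for Theorem~\ref{thm:main}. Let $\varphi_t(u)=\sqrt{c_tu^2+h_t}$ for all real $u$, and fix $u_0=D$ and $u_T=0$. A schedule $\mathbf u=(u_1,\dots,u_{T-1})$ is \emph{feasible} if $0\le u_t\le\varphi_{t-1}(u_{t-1})$ for each $t$. The analysis of \citet{BFG} assigns to a feasible schedule the bound $\frac\alpha2E(\mathbf u)$, where
\[
E(\mathbf u)=\sum_{t=1}^{T}\frac{\big(\varphi_{t-1}(u_{t-1})-u_t\big)^2}{\sigma_{t-1}^2}.
\]
Although $E$ need not be convex, it is a constant plus a sum of squares that can all be made to vanish. This recovers their Lemma 3.5.

\begin{proposition}\label{prop:shifts}
For $1\le t\le T-1$, let $\theta_t=1-\sigma_{t-1}^2/v_{t-1}\in(0,1)$. For every $\mathbf u\in\R^{T-1}$,
\[
E(\mathbf u)=\frac{c_0D^2}{v_0}+\sum_{t=0}^{T-1}\frac{h_t}{v_t}
+\sum_{t=1}^{T-1}\frac{\big(u_t-\theta_t\varphi_{t-1}(u_{t-1})\big)^2}{\theta_t\,\sigma_{t-1}^2}.
\]
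Hence the unique minimizer of $E$ is given by $u_t=\theta_t\varphi_{t-1}(u_{t-1})$. It is feasible, and $\frac\alpha2\min E$ equals the right-hand side of \eqref{eq:short}.
\end{proposition}

\begin{proof}
If $v>\sigma^2>0$ and $\theta=1-\sigma^2/v$, comparing the coefficients of $s^2$, $su$ and $u^2$ shows that
\[
\frac{(s-u)^2}{\sigma^2}=\frac{s^2}{v}-\frac{u^2}{\theta v}+\frac{(u-\theta s)^2}{\theta\sigma^2}.
\]
Write $s_t=\varphi_t(u_t)$ and take $(s,u,\sigma,v)=(s_{t-1},u_t,\sigma_{t-1},v_{t-1})$. Since $\theta_tv_{t-1}=v_t/c_t$ and $c_tu_t^2=s_t^2-h_t$, we obtain
\[
\frac{(s_{t-1}-u_t)^2}{\sigma_{t-1}^2}
=\frac{s_{t-1}^2}{v_{t-1}}-\frac{s_t^2}{v_t}+\frac{h_t}{v_t}+\frac{(u_t-\theta_ts_{t-1})^2}{\theta_t\,\sigma_{t-1}^2}.
\]
Sum over $1\le t\le T-1$ and add the last term of $E$, which is $s_{T-1}^2/v_{T-1}$. The terms $s_t^2/v_t$ telescope to $s_0^2/v_0=(c_0D^2+h_0)/v_0$, which proves the identity. The squares all vanish exactly at the stated schedule, and it is feasible because $0<\theta_t<1$.
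\end{proof}

\appendix

\section{Basic Facts on the R\'enyi Divergence}\label{app}

We include the usual proof of Proposition~\ref{prop:basic}.

\begin{proof}[Proof of \eqref{G}]
Let $a=(x-y)/\sigma$ and let $g$ be a standard Gaussian vector. At the point $y+\sigma g$, the density $d\gamma_{x,\sigma}/d\gamma_{y,\sigma}$ equals $\exp(\langle a,g\rangle-\norm{a}^2/2)$. Its $\alpha$-th moment is $\exp\big(\alpha(\alpha-1)\norm{a}^2/2\big)$.
\end{proof}

\begin{proof}[Proof of \eqref{C}]
We may assume that the right-hand side is finite. Let $r=dp/dq$, and let $\ell(w,\cdot)=dA(w)/dB(w)$ be chosen jointly measurable.\footnote{Take the upper limit of the ratios $A(w)(Q)/B(w)(Q)$ along the dyadic cubes $Q$ shrinking to the given point, with value $0$ when the denominator vanishes. For each $w$ this is a version of the density, by martingale convergence.} Draw $(w,z)$ from $q(dw)\,B(w)(dz)$. Then $z$ has law $\int B\,dq$, and the density of $\int A\,dp$ with respect to this law is $\mathbb E[r(w)\ell(w,z)\mid z]$. By Jensen's inequality, the $\alpha$-th moment of this density is at most
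\[
\mathbb E\big[r(w)^\alpha\ell(w,z)^\alpha\big]
\le\int r^\alpha\,dq\ \cdot\ \sup_{w\in W}\int\ell(w,z)^\alpha\,B(w)(dz).
\]
Take logarithms and divide by $\alpha-1$.
\end{proof}

\end{document}
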